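# Learning Kernels for Survival Analysis: A Barrier for Static Kernels and Optimal Rates from Matched Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Kaplan-Meier estimators typically use one set of training weights for an entire survival curve. We show that this imposes a curse of dimensionality that learning the kernel cannot remove. There is a $d$-dimensional model in which only one feature matters at any time, yet every such kernel has squared error at least $n^{-2/(d+2)}$ up to log factors. This holds even if the kernel is chosen using unlimited separate data.

We then give a kernel that changes over time and is learned in one pass, by comparing each subject who dies to a random neighbor still at risk. We bound its error by the regret of an arbitrary online learner, with no model or smoothness assumption for the features or the censoring. For hazards that are unknown monotone functions of a drifting linear index, we obtain polynomial-time estimators with the dimension-free rate $n^{-1/2}$. For bi-Lipschitz links in fixed dimension, we obtain the one-dimensional rate $n^{-2/3}$ up to a log factor. Both exponents are minimax optimal.

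## 1. Introduction

Many prediction problems concern the time until an event, such as a death, a relapse, or a machine failure. A natural way to make and explain such a prediction is to point to similar past cases and report what happened to them. How well this works depends on what "similar" means, and we would like to learn that from data.

Formally, a subject has a feature vector $X$ and a survival time $T$. We want to estimate $S(t|x):=\mathbb P(T>t\mid X=x)$ from $n$ training subjects, some of whose survival times are censored. Beran (1981) proposed computing the Kaplan-Meier estimator with training subjects weighted by a kernel that measures their similarity to $x$. Chen (2019) proved nonasymptotic bounds for this estimator when the user supplies the distance. If the survival and censoring densities are Lipschitz in $d$-dimensional features, the squared error is $\widetilde{\mathcal O}(n^{-2/(d+2)})$. Chen also found that a kernel learned by random survival forests (Ishwaran et al., 2008) predicts well. He closed by asking how the theory of such methods differs from regression, and whether a kernel can be learned in a better way.

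Kernels have since been learned with forests (Li & Bradic, 2020) and neural nets (Chen, 2020; 2024). The guarantee of Chen (2024) takes the trained network as given and assumes that the survival and censoring distributions are smooth in its embedding. The forest rates of Cui et al. (2022) deteriorate with the total number of features that affect survival. Dimension reduction methods (Xia et al., 2010; Li & Patilea, 2018) do learn a distance and allow nonmonotone effects, but their theory is asymptotic, for smooth feature distributions and an index that is constant in time. Isotonic methods (Bladt et al., 2026; Jain et al., 2026) start from a given or previously fitted ordering of the subjects.

In this paper, we address both of Chen's questions. We first identify an obstruction that regression does not have. For a bounded scalar response, some kernel always attains squared error $\mathcal O(n^{-2/3})$: group subjects by the value of the regression function. The only difficulty is finding it. For survival curves, a good kernel need not exist, because the subjects who resemble $x$ at one time need not resemble it at another. In our example, the best time-invariant kernel improves on Euclidean nearest neighbors by at most a log factor.

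We then remove the obstruction. Our estimator calls two subjects neighbors at time $t$ if their current risk scores fall in the same bin. When a subject dies, it draws one of that subject's neighbors still at risk and updates the score to tell the two apart. Our main theorem converts any regret bound for this update into an error bound at a new test point, uniformly over time. No sample splitting is needed, and censoring may depend on the features arbitrarily. A single gradient step per death handles Cox and Aalen models with time-varying coefficients, proportional odds models, and standard accelerated failure time models, without knowing which holds. To our knowledge, these are the first finite-sample optimal rates for a kernel survival estimator that account for learning the kernel, in polynomial time and for arbitrary feature and censoring distributions.

Several ingredients are known. Time-dependent neighborhoods appear in McKeague & Utikal (1990) and in trees that split on time (Lee et al., 2021). Drawing a control from the risk set is nested case-control sampling (Borgan et al., 1995). Using monotonicity of an unknown link to turn residual correlation into progress is the idea of the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011). Improving a predictor within its own level sets also underlies multicalibration boosting (Globus-Harris et al., 2023). Our main new tool is a change of measure in which the Kaplan-Meier product bounds a likelihood ratio. It transfers accuracy from training subjects to a test subject with no capacity term. As for lower bounds, Tan et al. (2022) show a curse of dimensionality for honest axis-aligned regression trees. Ours allows neighborhoods of every shape.

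## 2. Model and Nonparametric Estimators

**Model.** The training data $(X_i,Y_i,\delta_i)$, $i\in[n]:=\{1,\dots,n\}$, are i.i.d. copies of a triple generated as follows:

1. Draw $X$ from a distribution on a measurable space $\mathcal X$.
2. Given $X$, independently draw a survival time $T$ and a censoring time $C$.
3. Record $Y=\min\{T,C\}$ and $\delta=\mathbf 1\{T\le C\}$.

We scale time so that the prediction horizon is 1. On $[0,1]$, we assume $S(t|x)=\exp(-\int_0^t\lambda(s|x)\,ds)$ for a measurable hazard $\lambda$, so death times are almost surely distinct. Write $y(t|x):=\mathbb P(Y\ge t\mid X=x)$. For an independent test point $X$, the risk of an estimator is
$$
\mathcal R(\widehat S):=\mathbb E\Big[\sup_{t\in[0,1]}|\widehat S(t|X)-S(t|X)|^2\Big].
$$

**Kernel survival estimators.** Given weights $K_t(x,X_i)\ge0$, define
$$
N_t(x):=\sum_{j=1}^nK_t(x,X_j)\mathbf 1\{Y_j\ge t\},\qquad
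\widehat S(t|x):=\prod_{i:\,\delta_i=1,\,Y_i\le t}\Big(1-\frac{K_{Y_i}(x,X_i)}{N_{Y_i}(x)}\Big),\tag{1}
$$
with $0/0:=0$.

*Static kernel estimators.* Here $K_t(x,X_i)=W_i(x)$ does not depend on $t$, and $\sum_iW_i(x)=1$. We call the estimator *honest* if the weights are functions of $x$, the training features, and randomness independent of the training and test subjects. These functions may depend on the true distribution. Examples include nearest neighbors under any fixed distance and any forest or neural kernel trained on separate data.

*Matched-pair kernel estimator.* A *score* is a measurable function $f:[0,1]\times\mathcal X\to[-1,1]$, written $f_t(x)$. An *online learner* is a measurable rule that receives triples $(s,a,b)\in[0,1]\times\mathcal X^2$ and computes a score $\widehat f_t$ from the triples with $s<t$.

Split $[-1,1]$ into $B$ intervals of equal length, called bins, and set
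$$
K_t(x,x'):=\mathbf 1\{\widehat f_t(x)\text{ and }\widehat f_t(x')\text{ lie in the same bin}\}.
$$
Go through the observed deaths in $[0,1]$ in order. When subject $i$ dies at time $t$:

1. Draw a control $j$ uniformly from $\{j:Y_j\ge t,\ K_t(X_i,X_j)=1\}$. This set includes $i$.
2. Give the triple $(t,X_i,X_j)$ to the learner.

The estimator $\widehat S^{\mathrm{MP}}$ is equation (1) with this kernel. Each of its factors is an ordinary Kaplan-Meier factor among the current neighbors of $x$.

**Online learners.** Fix $\kappa\ge0$ and let $\phi(z):=z-\kappa z^2$. The gain of a score $f$ on a triple $(t,a,b)$ is $\phi(f_t(a)-f_t(b))$. A learner has *regret at most $R$ against $f$* if
$$
\sum_m\phi\big(f_{t_m}(a_m)-f_{t_m}(b_m)\big)-\sum_m\phi\big(\widehat f_{t_m}(a_m)-\widehat f_{t_m}(b_m)\big)\le R
$$
for every sequence of at most $n+1$ triples with increasing times. We use three standard learners. The first two take features in the unit ball of a Hilbert space and use linear scores $\langle w,x\rangle$ with $\|w\|\le1$.

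*Gradient learner* (Zinkevich, 2003). Start from $w=0$. On receiving $(t,a,b)$, replace $w$ by the projection of $w+\eta(a-b)$ onto the unit ball. Given the Gram matrix, training the whole estimator takes $\mathcal O(n^2)$ operations.

*Newton learner* (Hazan et al., 2007; Hazan & Seshadhri, 2009). Average copies of the online Newton step started at different deaths. This also takes polynomial time. Details are in Appendix C.

*Exponential weights learner* (Cesa-Bianchi & Lugosi, 2006). Average the scores in a finite class $\mathcal F$ with weights proportional to $\exp(\frac\kappa2\cdot\text{past gain})$.

## 3. Theoretical Guarantees

For $0\le\ell\le L$ with $L>0$, an *$(\ell,L)$-link* is a measurable function $g:[0,1]\times[-1,1]\to\mathbb R$ such that
$$
\ell(z'-z)\le g(t,z')-g(t,z)\le L(z'-z)\qquad\text{for all }t\text{ and }z<z'.
$$
No regularity in $t$ is required. We use three assumptions.

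**A1.** *There is $H>0$ such that $\lambda(t|x)\le H$ for all $t\in[0,1]$ and $x\in\mathcal X$.*

**A2.** *There is $\theta>0$ such that $y(1|x)\ge\theta$ for all $x$.* This is the usual follow-up condition. The censoring distribution may have atoms and may be discontinuous in $x$.

**A3.** *The space $\mathcal X$ lies in the unit ball of a separable Hilbert space of dimension $d\le\infty$, and*
$$
\lambda(t|x)=g\big(t,\langle\beta(t),x\rangle\big),
$$
*where $g$ is an $(\ell,L)$-link, $\|\beta(t)\|\le1$, and $\beta$ has total variation at most $V$.* Both $g$ and $\beta$ are unknown. A fixed index has $V=0$. Nonlinear indices are covered by first mapping the features into a reproducing kernel Hilbert space.

The gradient and Newton learners use only the order of the observed times. For them, A1 and A3 need only hold after some unknown continuous increasing change of time scale. We give examples at the end of this section.

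Throughout, $n\ge2$, and $c,C$ are positive absolute constants unless stated otherwise. All proofs are in the appendix.

### Static kernel results

**Theorem 3.1** (No gain from learning a static kernel). *For every $d\ge1$, there is a distribution with $X$ uniform on $[0,1]^d$ and no censoring before time 1 such that:*

*(a) At each time $t\le1$, both $S(t|x)$ and $\lambda(t|x)$ depend on a single coordinate of $x$. After dividing the features by $\sqrt d$, Assumptions A1–A3 hold with $\ell>0$ and with $\beta$ constant on each of $2d$ intervals.*

*(b) For every $n$, every honest static kernel estimator satisfies*
$$
\mathcal R(\widehat S)\ge\frac{c\,n^{-2/(d+2)}}{(d\log n)^4}.
$$

The survival density in this model is Lipschitz in $x$, so Euclidean nearest neighbors already attain $\widetilde{\mathcal O}(n^{-2/(d+2)})$ (Chen, 2019). In contrast, Corollary 3.2 below gives $\mathcal O(n^{-2/3})$ on the same distribution, for every fixed $d$.

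The obstruction also occurs in standard regression models, and for forests grown on the same labels that they average.

**Theorem 3.2** (Exponential sample complexity). *Let $X$ be uniform on $\{-1,1\}^d$, with no censoring before time 1. Let $\lambda(t|x)$ equal $1+x_j/2$ on the first half of $(\frac{j-1}d,\frac jd]$ and $1-x_j/2$ on the second half. If $n\le e^{d/8}/4$, then $\mathcal R(\widehat S)\ge c/d^2$ for:*

*(a) every honest static kernel estimator;*

*(b) every axis-aligned forest whose leaves each contain at least $Cd^3$ training subjects, under any splitting rule. The forest may average the Kaplan-Meier estimates of all training subjects in each leaf, or use Chen's (2019) adaptive kernel, which is the fraction of trees in which $x$ and $X_i$ share a leaf.*

This model is both a Cox and an Aalen model with time-varying coefficients. The guess $e^{-t}$, which ignores the features, has risk at most $1/(16d^2)$. Thus, the estimators in the theorem need exponentially many subjects to gain more than a constant factor from the features. Corollary 3.1, with $L=\sqrt d/2$ and $V=4d$, gives risk $o(d^{-2})$ once $n\gg d^6$.

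Some restriction on how the weights use the labels is necessary. Unrestricted weights could imitate another estimator by selecting subjects according to their death times.

### Matched-pair kernel results

Our main result holds on any feature space, for any learner, and for any censoring distribution.

**Theorem 3.3** (From regret to survival estimation). *Assume A1. Let $f$ be any score and $g$ any $(\ell,L)$-link, and set*
$$
\varepsilon^2:=\int_0^1\mathbb E\big[\big(\lambda(t|X)-g(t,f_t(X))\big)^2\big]\,dt.
$$
*Suppose that $0\le\kappa\le\ell/(8H)$ and that the learner has regret at most $R$ against $f$. Then*
$$
\mathbb E\Big[y(1|X)\sup_{t\in[0,1]}|\widehat S^{\mathrm{MP}}(t|X)-S(t|X)|^2\Big]
\le\frac{64LR}n+\frac{192L}\ell\varepsilon^2+\frac{256L^2}{B^2}+\frac{(2H^2+64H)B}n.\tag{2}
$$
*If $\ell=0$, we require $\varepsilon=0$ and omit the second term. Under A2, the left side is at least $\theta\,\mathcal R(\widehat S^{\mathrm{MP}})$.*

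The four terms are the costs of:

1. learning the score;
2. misspecification, which vanishes if some link maps the score to the hazard;
3. treating subjects in one bin as alike;
4. having finitely many subjects per bin.

The link is never fitted separately, and its variation over time costs nothing. From now on, we take $B=\lceil n^{1/3}\rceil$.

**Corollary 3.1** (Dimension-free rate). *Under A1–A3, with $\ell=0$ and $d=\infty$ allowed, the gradient learner with $\eta^2=\frac{1+4V}{4(n+1)}$ gives*
$$
\mathcal R(\widehat S^{\mathrm{MP}})\le\frac C\theta\Big[L\sqrt{\frac{1+V}n}+(L^2+H^2+H)\,n^{-2/3}\Big].
$$
*The choice $\eta^2=\frac1{4(n+1)}$ uses no unknown quantities and gives the same bound with $\sqrt{1+V}$ replaced by $1+V$.*

In the next two corollaries, $\ell>0$, $\kappa=\min\{\frac14,\frac\ell{8H}\}$, and $C'$ depends only on $\ell$, $L$, and $H$.

**Corollary 3.2** (One-dimensional rate). *Under A1–A3 with $d<\infty$, the Newton learner gives*
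$$
\mathcal R(\widehat S^{\mathrm{MP}})\le\frac{C'}\theta\Big[n^{-2/3}+\frac{d\log n}n+\Big(\frac{Vd\log n}n\Big)^{2/3}\Big].
$$
*If $\beta$ is constant on each of $J$ intervals, the last two terms can be replaced by $Jd\log(n)/n$. The learner needs neither $V$ nor $J$.*

So in fixed dimension, up to a log factor, the learned kernel does as well as if the ideal one-dimensional distance had been supplied at every time.

**Corollary 3.3** (Arbitrary score classes). *Under A1 and A2, the exponential weights learner over a finite class $\mathcal F$ gives*
$$
\mathcal R(\widehat S^{\mathrm{MP}})\le\frac{C'}\theta\Big[\inf_{f\in\mathcal F,\,g}\varepsilon^2+\frac{\log|\mathcal F|}n+n^{-2/3}\Big],
$$
*where $g$ ranges over $(\ell,L)$-links.*

For instance, take any finite family of candidate hazards bounded by $H$, such as discretized neural nets. Divide them by $H$ to get $\mathcal F$, and take $g(t,z)=Hz$. Then a kernel Kaplan-Meier estimator attains the usual approximation-complexity tradeoff of that family, at an additive cost of $n^{-2/3}$. We make no efficiency claim for large $\mathcal F$.

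**Near-optimality.** The exponents in Corollaries 3.1 and 3.2 cannot be improved by any method.

**Proposition 3.1** (Minimax lower bound). *For every $1\le d\le\infty$ and every estimator, some distribution satisfying A1–A3 with $H=3$, $\theta=e^{-3}$, $\ell=\frac12$, $L=\frac32$, and $V=0$ has*
$$
\mathcal R(\widehat S)\ge c\big[n^{-2/3}+\min\{d/n,\ n^{-1/2}\}\big].
$$

For a fixed index, the better of the two corollaries matches this bound in every dimension, apart from the log factor on $d/n$.

### Distributions satisfying Assumptions A1–A3

Both examples allow any feature distribution on the unit ball and any censoring satisfying A2.

**Example 3.1** (Time-varying coefficients). Let $b(t)$ have bounded variation and norm at most $r$, and set $\beta=b/r$. A bounded additive hazard $a(t)+\langle b(t),x\rangle$ (Aalen, 1989) satisfies A3 with $\ell=L=r$. For the hazard $\lambda_0(t)e^{\langle b(t),x\rangle}$ (Cox, 1972) with positive integrable $\lambda_0$, change the time scale so that $\lambda_0$ is a constant $a$. Then $H=ae^r$, $\ell=are^{-r}$, and $L=are^r$.

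**Example 3.2** (Transformation models). Let $q(T)=-r\langle\beta,X\rangle+\xi$, where $q:(0,\infty)\to\mathbb R$ is an unknown increasing bijection and $\xi$ is independent of $X$. Suppose $\xi$ has a positive, increasing, continuously differentiable hazard $k$. On the scale $s=q(t)$, the hazard of the survival time is $k(s+r\langle\beta,x\rangle)$.

Let $\omega(s):=\sup_{|z|\le1}(k+rk')(s+rz)$, and suppose $\Omega:=\int_{-\infty}^{q(1)}\omega<\infty$. On the time scale $\Omega^{-1}\int_{-\infty}^s\omega$, Assumptions A1 and A3 hold with $H=L=\Omega$ and $V=0$. This covers extreme value, logistic, and normal errors. It therefore includes proportional odds models and the Weibull, log-logistic, and log-normal accelerated failure time models.

## 4. Conclusions

A single notion of similarity can be inadequate for a whole survival curve, even when each point of the curve is easy to estimate. Letting the kernel change over time removes this limitation. It also makes the kernel easier to learn, since earlier deaths can train the kernel used for later ones.

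Our results are theoretical, and we have not evaluated the estimator on data. The lower bounds do not cover forests that both have small leaves and reuse their labels. We also do not know whether the fast rate of Corollary 3.2 holds when $\ell=0$, or whether our dependence on $V$ is optimal.

## A. Analysis Outline

Appendix B proves Theorem 3.3, and Appendix C proves its corollaries. Appendices D–F prove the lower bounds.

The proof of Theorem 3.3 has three steps. First, the kernel at time $t$ depends only on the past. The error therefore splits into a martingale and a bias, which compares the hazard at $x$ with its neighbors' average hazard. Both parts carry the weight $\widehat S(t-|x)$.

Second, we add the test subject to the training set. As long as this subject stays at risk and is not drawn as a control, the learner does not see it. The resulting likelihood ratio is at least $\widehat S(t-|x)$, which is the weight supplied by the first step. It then suffices to control the bias at training subjects.

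Third, the learner gains almost nothing on matched pairs, because both members have almost the same score. By the regret bound, the score $f$ cannot gain much either. But $f$ gains in expectation whenever hazards differ within bins. So the bins must be nearly homogeneous on average over time.

## B. Proof of Theorem 3.3

Write $\widehat S=\widehat S^{\mathrm{MP}}$, and let $A_t:=\{i:Y_i\ge t\}$ be the risk set. For a point $x$ and a set of subjects $A$, let $N$ be the number of subjects in $A$ that share the bin of $x$ under $\widehat f_t$. Let $\bar\lambda$ be their average hazard at time $t$, with $\bar\lambda=0$ if $N=0$. Define
$$
\Phi_t(x,A):=2\big(\lambda(t|x)-\bar\lambda\big)^2+32H\,\frac{\mathbf 1\{N\ge1\}}N.
$$
We state three lemmas and defer their proofs to the end of this section.

**Lemma B.1.** *For every $x$,*
$$
\mathbb E\sup_{t\le1}|\widehat S(t|x)-S(t|x)|^2\le\int_0^1\mathbb E\big[\widehat S(t-|x)\,\Phi_t(x,A_t)\big]\,dt.
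$$

Let $\mathbb E^+$ denote expectation for a run with the same learner and bins on $n+1$ i.i.d. subjects, labeled $0,\dots,n$. Inside $\mathbb E^+$, the score and the risk set belong to this enlarged run.

**Lemma B.2.** *For every $t\le1$,*
$$
\mathbb E\big[y(t|X)\,\widehat S(t-|X)\,\Phi_t(X,A_t)\big]\le\frac1{n+1}\,\mathbb E^+\sum_{i\in A_t}\Phi_t(X_i,A_t\setminus\{i\}).
$$

In the enlarged run, the bins divide $A_t$ into at most $B$ nonempty groups $G$. Write $\lambda_i=\lambda(t|X_i)$, let $\bar\lambda_G$ be the average over $G$, and set
$$
Q_t:=\sum_G\sum_{i\in G}(\lambda_i-\bar\lambda_G)^2.
$$

**Lemma B.3.** *We have*
$$
\mathbb E^+\int_0^1Q_t\,dt\le8LR+(n+1)\Big(\frac{32L^2}{B^2}+\frac{24L}\ell\varepsilon^2\Big).
$$

To combine the lemmas, consider a group with $|G|\ge2$. The difference between $\lambda_i$ and the average over $G\setminus\{i\}$ is $\frac{|G|}{|G|-1}(\lambda_i-\bar\lambda_G)$, and $\frac{|G|}{|G|-1}\le2$. So this group contributes at most $8\sum_{i\in G}(\lambda_i-\bar\lambda_G)^2+64H$ to the sum in Lemma B.2. A singleton contributes at most $2H^2$. Hence
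$$
\sum_{i\in A_t}\Phi_t(X_i,A_t\setminus\{i\})\le8Q_t+(2H^2+64H)B.
$$
Multiply Lemma B.1 by $y(1|x)$, use $y(1|x)\le y(t|x)$, and average over $x$. Lemmas B.2 and B.3 then give (2). $\square$

### B.1. Proof of Lemma B.1

Use the filtration that reveals all features and censoring times at time 0, and reveals each observed death, with its control, when it occurs. Both $A_t$ and $K_t$ are predictable. By conditional independence, the process counting the observed death of subject $i$ has intensity $\mathbf 1\{i\in A_t\}\lambda(t|X_i)$ (Andersen et al., 1993).

Fix $x$ and suppress it from the notation. Let
$$
\widehat\Lambda(t):=\sum_{i:\,\delta_i=1,\,Y_i\le t}\frac{K_{Y_i}(x,X_i)}{N_{Y_i}}.
$$
Then $d\widehat S=-\widehat S(t-)\,d\widehat\Lambda$ and $d\widehat\Lambda=\bar\lambda_t\,dt+dM_t$. Here $M$ is a square-integrable martingale whose predictable variation grows at rate at most $H\mathbf 1\{N_t\ge1\}/N_t$.

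Set $I_t:=\int_0^t\widehat S(s-)\,dM_s$. Differentiating $\widehat S/S$ gives the Duhamel identity
$$
\widehat S(t)-S(t)=\int_0^t\frac{S(t)}{S(s)}\,\widehat S(s-)\big(\lambda(s)-\bar\lambda_s\big)\,ds-\int_0^t\frac{S(t)}{S(s)}\,dI_s.
$$
On $[0,t]$, the map $s\mapsto S(t)/S(s)$ is continuous, nondecreasing, and at most 1. Integration by parts bounds the last integral in absolute value by $2\sup_{s\le1}|I_s|$. By Cauchy-Schwarz,
$$
\sup_{t\le1}|\widehat S(t)-S(t)|^2\le2\int_0^1\widehat S(s-)^2\big(\lambda(s)-\bar\lambda_s\big)^2ds+8\sup_{s\le1}I_s^2.
$$
Doob's inequality gives
$$
\mathbb E\sup_{s\le1}I_s^2\le4H\,\mathbb E\int_0^1\widehat S(s-)^2\,\frac{\mathbf 1\{N_s\ge1\}}{N_s}\,ds.
$$
Using $\widehat S^2\le\widehat S$ finishes the proof. $\square$

### B.2. Proof of Lemma B.2

Condition on the data of subjects $0,\dots,n$, and suppose $Y_0\ge t$. The original run on $[n]$ and the enlarged run see the same deaths before $t$. Call them $i_1,\dots,i_M$, at times $t_1<\dots<t_M$. Only the controls remain random.

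Fix a sequence of controls $\mathbf j=(j_1,\dots,j_M)$ with positive probability in the original run. Along it, set
$$
N_m:=N_{t_m}(X_{i_m})\ge1,\qquad k_m:=K_{t_m}(X_0,X_{i_m})\in\{0,1\}.
$$
The probability of $\mathbf j$ in the original run is $p(\mathbf j)=\prod_m1/N_m$.

If the enlarged run draws these same controls, its learner receives the same triples and produces the same scores. Its candidates at step $m$ are the original $N_m$ subjects, together with subject 0 if $k_m=1$. So it draws $\mathbf j$ with probability $p^+(\mathbf j)=\prod_m1/(N_m+k_m)$. When $k_m=1$, we also have $N_m=N_{t_m}(X_0)$. Therefore
$$
\frac{p^+(\mathbf j)}{p(\mathbf j)}=\prod_{m:\,k_m=1}\frac{N_m}{N_m+1}\ \ge\prod_{m:\,k_m=1}\Big(1-\frac1{N_m}\Big)=\widehat S(t-|X_0),
$$
where $\widehat S$ is the estimate from the original run.

Along $\mathbf j$, the value of $\Phi_t(X_0,A_t)$ in the original run equals that of $\Phi_t(X_0,A_t\setminus\{0\})$ in the enlarged run. Multiply by this nonnegative value and by $p(\mathbf j)$, sum over $\mathbf j$, and average over the data. Control sequences that use subject 0 only add to the right side, so
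$$
\mathbb E\big[\mathbf 1\{Y_0\ge t\}\widehat S(t-|X_0)\Phi_t(X_0,A_t)\big]\le\mathbb E^+\big[\mathbf 1\{0\in A_t\}\Phi_t(X_0,A_t\setminus\{0\})\big].
$$
The original run is independent of subject 0, so the indicator on the left can be replaced by $y(t|X_0)$. The enlarged run treats its subjects symmetrically, so the right side equals the average over all $n+1$ labels. $\square$

### B.3. Proof of Lemma B.3

For a pair of subjects $(i,j)$ at time $t$, write $\Delta\lambda=\lambda_i-\lambda_j$, and likewise for other functions of the features. Let $g_i=g(t,f_t(X_i))$ and $r_i=\lambda_i-g_i$. We claim that
$$
(\Delta\lambda)^2\le4L\big[\Delta\lambda\,\Delta f-2\kappa H(\Delta f)^2\big]+\frac{12L}\ell(r_i^2+r_j^2).\tag{3}
$$
If $\ell>0$, the link property and Young's inequality give
$$
\Delta g\,\Delta f\ge\frac{(\Delta g)^2}{2L}+\frac\ell2(\Delta f)^2,\qquad
\Delta r\,\Delta f\ge-\frac\ell4(\Delta f)^2-\frac{(\Delta r)^2}\ell.
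$$
Since $2\kappa H\le\ell/4$, the bracket in (3) is at least $(\Delta g)^2/(2L)-(\Delta r)^2/\ell$. The claim follows from $(\Delta\lambda)^2\le2(\Delta g)^2+2(\Delta r)^2$, $(\Delta r)^2\le2(r_i^2+r_j^2)$, and $\ell\le L$.

If $\ell=0$, then $\kappa=0$, and almost surely $r_i=r_j=0$ for almost every $t$. In this case, (3) without its last term follows from $(\Delta g)^2\le L\,\Delta g\,\Delta f$.

For a function $F$ of pairs, define
$$
\mathsf P_t[F]:=\sum_G\frac1{2|G|}\sum_{i,j\in G}F(i,j).
$$
Then
$$
\mathsf P_t[(\Delta\lambda)^2]=Q_t,\qquad\mathsf P_t[1]\le\frac{n+1}2,\qquad\mathsf P_t[r_i^2+r_j^2]=\sum_{i\in A_t}r_i^2.
$$

For $i,j$ in the same group $G$, the event that $i$ dies and $j$ is drawn has intensity $\lambda_i/|G|$. So for bounded predictable $F$, the expected sum of $F$ over all matched pairs is $\mathbb E^+\int_0^1\mathsf P_t[2\lambda_iF]\,dt$. If $F$ is antisymmetric, swapping $i$ and $j$ shows that $\mathsf P_t[2\lambda_iF]=\mathsf P_t[\Delta\lambda\,F]$.

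Take expectations in the regret bound. We use $\lambda_i\le H$ for the quadratic part of the gain of $f$, and $\phi(z)\le z$ for the gain of the learner. This gives
$$
\mathbb E^+\int_0^1\mathsf P_t\big[\Delta\lambda\,\Delta f-2\kappa H(\Delta f)^2\big]\,dt\le R+\mathbb E^+\int_0^1\mathsf P_t[\Delta\lambda\,\Delta\widehat f]\,dt.\tag{4}
$$
Within a group, $|\Delta\widehat f|\le2/B$, so
$$
\Delta\lambda\,\Delta\widehat f\le\frac{(\Delta\lambda)^2}{8L}+\frac{8L}{B^2}.
$$
Let $Q:=\mathbb E^+\int_0^1Q_t\,dt$, which is finite by A1. Applying $\mathsf P_t$ to (3), integrating, and using (4) yields
$$
Q\le4L\Big[R+\frac Q{8L}+\frac{4L(n+1)}{B^2}\Big]+\frac{12L}\ell(n+1)\varepsilon^2.
$$
Subtracting $Q/2$ from both sides proves the lemma. $\square$

## C. Proofs of Corollaries 3.1–3.3

In each case, we bound the regret and apply Theorem 3.3. The regret arguments are standard.

**Corollary 3.1.** Take $\kappa=0$ and $f_t(x)=\langle\beta(t),x\rangle$, so $\varepsilon=0$. Let $z_m=a_m-b_m$ and $u_m=\beta(t_m)$, and let $w_m$ be the iterate used in round $m$. Since projection is nonexpansive and $\|z_m\|\le2$,
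$$
\langle u_m-w_m,z_m\rangle\le\frac{\|w_m-u_m\|^2-\|w_{m+1}-u_m\|^2}{2\eta}+2\eta.
$$
Also, $\|w_1-u_1\|\le1$ and
$$
\|w_{m+1}-u_{m+1}\|^2-\|w_{m+1}-u_m\|^2\le4\|u_{m+1}-u_m\|.
$$
Summing gives $R\le(1+4V)/(2\eta)+2\eta(n+1)$. Substituting either step size finishes the proof. $\square$

**Corollary 3.3.** Set $\alpha=\kappa/2$. Since $\kappa\le1/4$, on $[-2,2]$ we have $|\phi'|\le2$ and $\phi''=-2\kappa$. Hence $e^{\alpha\phi}$ is concave there.

Consider finitely many learners with prior probabilities $p_k$ and cumulative gains $\Gamma_k$. Average their scores with weights proportional to $p_ke^{\alpha\Gamma_k}$. By Jensen's inequality, each round multiplies $\sum_kp_ke^{\alpha\Gamma_k}$ by at most $e^{\alpha\gamma}$, where $\gamma$ is the gain of the average. Therefore
$$
\Gamma_k-(\text{total gain of the average})\le\frac2\kappa\log\frac1{p_k}.\tag{5}
$$
The uniform prior on $\mathcal F$ gives $R\le(2/\kappa)\log|\mathcal F|$. $\square$

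**Corollary 3.2.** We use Theorem 2 of Hazan et al. (2007). It concerns losses $\psi_m$ on a convex body in $\mathbb R^d$ of diameter $D$, with $e^{-\alpha\psi_m}$ concave and gradient norms at most $G_0$. Over $M$ rounds, the online Newton step has regret at most $C(\alpha^{-1}+G_0D)\,d\log(M+1)$ against every fixed point.

Our losses $\psi_m(w)=-\phi(\langle w,a_m-b_m\rangle)$ have $\alpha=\kappa/2$, $G_0=4$, and $D=2$. So the regret over at most $n+1$ rounds is at most $C\kappa^{-1}d\log n$.

The Newton learner is the average in (5), taken over all schedules for restarting this algorithm. The prior restarts before each round after the first, independently with probability $1/(n+1)$. A schedule's prediction depends only on its latest restart. It therefore suffices to maintain at most $n+1$ copies and their total weights.

A schedule with at most $J-1$ restarts has prior probability at least $e^{-1}(n+1)^{1-J}$. Thus, against any linear score whose coefficient lies in the unit ball and is constant on each of $J$ intervals,
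$$
R\le C\kappa^{-1}Jd\log n.
$$
This proves the claim for piecewise constant $\beta$, including the case $V=0$.

For general $\beta$, let $v(t)$ be its variation on $[0,t]$, and fix $\zeta>0$. The level sets of $\lfloor v(t)/\zeta\rfloor$ form at most $1+V/\zeta$ intervals. On each, replace $\beta$ by one of its values there. This changes the score by at most $\zeta$, so with the same link we have $\varepsilon\le L\zeta$. Apply Theorem 3.3 with $\zeta=(Vd\log(n)/n)^{1/3}$. $\square$

## D. Proof of Theorem 3.1

In Appendices D–F, the censoring time is 1 plus an independent exponential variable, and survival times have constant hazard after time 1. For a static kernel, the product (1) then telescopes to
$$
\widehat S(t|x)=\sum_iW_i\,\mathbf 1\{T_i>t\},\qquad t\le1.
$$
For an honest estimator, condition on the test point $x$, the training features, and the external randomness. The weights are then fixed and the $T_i$ are independent. The conditional risk is at least both $b^2$ and $\operatorname{Var}\widehat S(1|x)$, where
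$$
b:=\sup_{t\le1}\Big|\sum_iW_iS(t|X_i)-S(t|x)\Big|.\tag{6}
$$

**Construction.** Divide $(0,1]$ into $d$ equal blocks. On block $j$, write $z=x_j$, and let $u(t)$ be the distance from $t$ to the nearer endpoint of the block.

Tile the first half of each block with two windows for each integer $l\ge0$. Each has length $2a_l$, where
$$
a_l:=\frac1{8d(l+1)(l+2)}.
$$
These lengths sum to $1/(2d)$. On the two windows of level $l$, set $\varphi(z)=2^{-l}\cos(2^lz)$ and $\varphi(z)=2^{-l}\sin(2^lz)$, respectively. On each window, let $v(t)$ be $c_0$ times the distance to the nearer endpoint of the window. Outside the windows, set $v=\varphi=0$. Define
$$
S(t|x):=e^{-3t}\big[1-u(t)z+v(t)\varphi(z)\big].
$$
This function is Lipschitz in $t$, with $S(0|x)=1$ and $S(1|x)=e^{-3}$. Its hazard is
$$
\lambda(t|x)=3+\frac{u'z-v'\varphi(z)}{1-uz+v\varphi(z)},
$$
where at the countably many kinks we take $u'$ from the left and $v'=0$.

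We have $u\in[0,\frac12]$, $u'=\pm1$, $|\varphi|,|\varphi'|\le1$, and $|v|,|v'|\le c_0$. When $v=v'=0$, we get $\lambda\in[1,5]$ and $u'\partial_z\lambda=(1-uz)^{-2}\in[1,4]$. For $c_0\le\frac14$, both quantities are continuous functions of $(z,u,u',v,v',\varphi,\varphi')$ on a compact set that does not depend on $l$ or $d$. So a small absolute constant $c_0$ ensures
$$
\lambda\in[\tfrac12,6],\qquad u'\partial_z\lambda\in[\tfrac12,5].
$$
Thus $S$ is a valid survival function. Part (a) holds with $\beta(t)=u'(t)e_j$, $\ell=\sqrt d/2$, and $L=5\sqrt d$, extending the link linearly to $[-1,1]$.

**Small bias forces local weights.** Fix $j$, and write $[\psi]:=\sum_iW_i\psi(X_{ij})-\psi(x_j)$. Evaluating (6) at the midpoint of block $j$ gives $|[\mathrm{id}]|/(2d)\le e^3b$. Evaluating it at the midpoint of a window of level $l$ then gives $c_0a_l|[\varphi]|\le2e^3b$. By the cosine subtraction formula,
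$$
\begin{aligned}
\sum_iW_i\big(1-\cos(2^l(X_{ij}-x_j))\big)
&=-\cos(2^lx_j)\,[\cos(2^l\cdot)]-\sin(2^lx_j)\,[\sin(2^l\cdot)]\\
&\le Cd(l+2)^22^lb.
\end{aligned}
$$
Every summand on the left is nonnegative. If $2^{-l-1}<|X_{ij}-x_j|\le2^{-l}$, the summand is at least $W_i(1-\cos\frac12)$. Summing over $j\in[d]$ and $0\le l<m$ yields
$$
\sum_iW_i\,\mathbf 1\{\|X_i-x\|_\infty>2^{-m}\}\le Cd^2(m+1)^22^mb.\tag{7}
$$

**Local weights force large variance.** Choose the integer $m$ with $2^{1-m}\le n^{-1/(d+2)}<2^{2-m}$. Let $N$ be the number of training points with $\|X_i-x\|_\infty\le2^{-m}$. Then $\mathbb EN\le n^{2/(d+2)}$, so $N\le2n^{2/(d+2)}$ with probability at least $\frac12$. On this event, there are two cases.

If the left side of (7) exceeds $\frac12$, then
$$
b\ge\frac{c\,n^{-1/(d+2)}}{(d\log n)^2}.
$$
Otherwise, these $N$ points carry at least half of the weight. Cauchy-Schwarz gives $\sum_iW_i^2\ge1/(4N)$, so
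$$
\operatorname{Var}\widehat S(1|x)=e^{-3}(1-e^{-3})\sum_iW_i^2\ge c\,n^{-2/(d+2)}.
$$
In both cases, the conditional risk satisfies the bound in part (b). $\square$

## E. Proof of Theorem 3.2

At $t_j=(j-\frac12)/d$, we have $S(t_j|x)=\exp(-t_j-x_j/(4d))$. Its two possible values differ by at least $1/(2ed)$.

By Hoeffding's inequality, with probability at least $1-ne^{-d/8}\ge\frac34$, every training point differs from the test point $x$ in at least $d/4$ coordinates. On this event, for every probability vector $W$, some coordinate $j$ has $\sum_iW_i\mathbf 1\{X_{ij}\ne x_j\}\ge\frac14$. Hence
$$
\max_j\Big|\sum_iW_iS(t_j|X_i)-S(t_j|x)\Big|\ge\frac1{8ed}\qquad\text{for all }W.\tag{8}
$$
Together with (6), this proves (a).

For (b), each leaf is one of the $3^d$ subcubes of $\{-1,1\}^d$. Condition on the features, and consider a subcube containing at least $k$ training subjects. By Hoeffding's inequality, the average of $\mathbf 1\{T_i>t_j\}-S(t_j|X_i)$ over the subcube exceeds $1/(16ed)$ in absolute value with probability at most $2\exp(-2k/(16ed)^2)$. For $k\ge Cd^3$, a union bound over subcubes and $j$ shows that, with probability at least $\frac34$, no such deviation occurs.

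Both prediction rules use weights that are convex combinations of uniform weights on leaves. So the same deviation bound holds for their weights, however the leaves were chosen. Combining this with (8), the error is at least $1/(16ed)$ with probability at least $\frac12$. $\square$

## F. Proof of Proposition 3.1

We use Assouad's method. Let $X$ be uniform on points $x_1,\dots,x_M$. For $\sigma\in\{-1,1\}^M$, let the hazard at $x_j$ be the constant $a_j+\rho\sigma_j\in[1,3]$. Suppose that $n\rho^2/M\le\frac18$.

The KL divergence between exponential distributions with rates $a,a'$ is at most $(a-a')^2/(aa')$. So if $\sigma$ and $\sigma'$ differ only in coordinate $j$, the training distributions have KL divergence at most $4n\rho^2/M\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

The two values of $S(1|x_j)$ differ by at least $2e^{-3}\rho$. Hence the two mean squared errors of any estimator at $x_j$ sum to at least $c\rho^2$. Averaging over $j$ and $\sigma$ shows that some $\sigma$ has risk at least $c\rho^2$.

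We apply this bound twice.

1. Take $M=\lceil n^{1/3}\rceil$, $x_j=(j/M)e_1$, $a_j=\frac32+j/M$, and $\rho=1/(4M)$. With $\beta=e_1$, linear interpolation gives a $(\frac12,\frac32)$-link. The risk is at least $c\,n^{-2/3}$.

2. Take $M=\min\{d,\lfloor\sqrt{8n}\rfloor\}$, $x_j=e_j$, $a_j=2$, and $\rho^2=M/(8n)$. Then $\beta=\rho\sum_j\sigma_je_j$ has norm at most 1, and the link is $g(t,z)=2+z$. The risk is at least $c\min\{d/n,n^{-1/2}\}$.

Taking the larger of the two bounds proves the proposition. $\square$
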